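# THE LINEAR CASCADE SVM ON OVERLAPPING CLASSES: WORSE THAN A LEAF AFTER ONE PASS, EXACT AFTER A FLAT SECOND PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade support vector machine trains on $m$ subsets of $k$ vectors each (the leaves), merges their support vectors, and feeds the result back. We determine what this achieves when the classes overlap. The setting is the linear soft-margin SVM with fixed dimension and fixed $C$. The data are independent samples from bounded, compactly supported densities that are regular near the margins, and $m$ is large but at most polynomial in $k$.

With high probability, one pass has excess hinge risk at least of order $(\log m)/k$. This is worse than the order $1/k$ of a single leaf, although the cascade has seen $m$ times as much data. The bound is attained when the two margin faces lie opposite each other. The cause is that a merge encloses the margins of its inputs instead of averaging them. Under feedback, the same effect provides a safety margin: a second pass that merges all leaves in one step (a flat pass) returns the exact SVM solution with high probability.

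## RELATED DISCLOSURE

The architecture is that of H. P. Graf, E. Cosatto, L. Bottou and V. Vapnik, U.S. Pat. No. 8,135,652, called "the source" below. See also the same authors with I. Durdanovic, "Parallel Support Vector Machines: The Cascade SVM", NIPS 17, 2004.

## FIELD

This work concerns the statistical accuracy of distributed SVM training.

## BACKGROUND

The source gives an argument that a cascade with feedback reaches the optimum in finitely many passes, with no rate. It reports that one pass is often accurate enough. It also leaves undecided whether a merge should start from the multipliers of one input (its Case 1) or of both (its Case 2).

Retraining on pooled support vectors goes back to N. Syed, H. Liu and K. Sung, "Incremental learning with support vector machines", 1999. It is known to be inexact, as described in D. Caragea, A. Silvescu and V. Honavar, "Agents that learn from distributed dynamic data sources", 2000. S. Rüping, ICDM 2001, observed that support vectors represent the solution but not the data distribution. On noisy data their number is linear in the sample size, as shown in I. Steinwart, "Sparseness of support vector machines", JMLR 4, 2003. That merges may then remove little is remarked in "Research on Parallel SVM Algorithm Based on Cascade SVM", arXiv:2203.05768. C.-J. Hsieh, S. Si and I. Dhillon, ICML 2014, bound the error of concatenated multipliers by the sum of the absolute kernel values between subsets. For a random split that bound is quadratic in the sample size.

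Statistical theory exists for other ways of combining local machines. The linear SVM is asymptotically normal, as shown in J.-Y. Koo, Y. Lee, Y. Kim and C. Park, JMLR 9, 2008. Averaging retains the full-sample rate if there are not too many machines (H. Lian and Z. Fan, JMLR 18, 2018). A multi-round estimator removes that restriction (X. Wang, Z. Yang, X. Chen and W. Liu, JMLR 20, 2019).

The closest idea to our exactness result is in S. Portnoy and R. Koenker, "The Gaussian hare and the Laplacian tortoise", Statistical Science 12, 1997. They solve quantile regression exactly by placing an explicit confidence band around a subsample fit. The cascade has no such step.

We know of no error rate or pass count for the soft-margin cascade on overlapping classes. The natural question is how much a merge learns from having many leaves, and what feedback adds.

## SUMMARY

Write $n=mk$. In the setting of the abstract, the answer is as follows.

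| Method | Excess hinge risk |
|---|---|
| One leaf | $O_P(1/k)$ |
| SVM on all data | $O_P(1/n)$ |
| One pass, binary or flat | at least $c(\log m)/k$ |
| One pass, opposite margin faces | of order $(\log m)/k$ |
| One pass followed by a flat second pass | that of the SVM on all data, since the solutions coincide |

The last three rows hold with probability at least $1-m^{-\nu}$, for any fixed $\nu$ and large $m$. We also show that each binary merge of the first pass discards only a bounded number of vectors, and that Case 2 is the right initialization there.

## BRIEF DESCRIPTION OF THE DRAWING

FIG. 1 shows schematically which vectors are kept near one margin.

```
                      inside the margin  <--+-->  outside
 leaf 1               ==================|
 leaf 2               ========================|
 leaf 3 (wide)        ==================================|
 SVM on all data      ======================|
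 root, first pass     ==================================|
 leaf, second pass    ==============================|
                               FIG. 1
```

## DETAILED DESCRIPTION

The support vectors of a leaf are balanced: their signed sum is bounded, although there are order $k$ of them. A union of balanced sets is nearly balanced, so a merge keeps almost everything it receives. To do so, it must place its margin outside the margins of its leaves. These fluctuate by $k^{-1/2}$, and the widest are off by about

$$\varepsilon=\sqrt{(\log m)/k}.$$

The root inherits this error, as shown in FIG. 1.

In the second pass, each leaf receives the vectors of all the wide leaves. It cannot discard them, because it has too few vectors of its own to restore the balance. Its margin therefore stays wide by order $\varepsilon$. That is more than the error of the full SVM, so no true support vector is lost.

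### Setting

Encode an example $(x,y)\in\mathbb R^d\times\{\pm1\}$ as $z=y(x,1)\in\mathbb R^p$, where $p=d+1$. Put $\theta=(w,b)$, $J\theta=(w,0)$ and $\lambda=1/C$. The SVM on a set $T$ minimizes

$$F_T(\theta)=\tfrac\lambda2|w|^2+\sum_{z\in T}(1-\theta\cdot z)_+ .$$

The scaled multipliers $a_z=\alpha_z/C\in[0,1]$ and $\theta$ are optimal exactly when

$$\sum_{z\in T}a_zz=\lambda J\theta,\qquad a_z=1\text{ if }\theta\cdot z<1,\qquad a_z=0\text{ if }\theta\cdot z>1. \tag{1}$$

Let $Sv(T)=\{z:a_z>0\}$. We assume that the solver returns at most $p$ *fractional* multipliers, meaning $0<a_z<1$. Every extreme dual optimum has this property. For data with densities it is automatic when $w\ne0$, because almost surely no such $\theta$ has more than $p$ training vectors on its margin.

**Definition 1.** The training set $\Omega$ consists of $m$ leaves $D_j$, each of $k$ independent copies of $Z=Y(X,1)$. In the first pass, leaf $j$ solves $D_j$, with solution $\theta_j$. Each merge solves the union of the support vectors of its children. The pass is *binary* if the merges form a complete binary tree, as in FIG. 5 of the source. It is *flat* if there is one merge with $m$ children. The root returns $\hat\theta$ and a support vector set $S$. In the second pass, leaf $j$ solves $S\cup D_j$. All nodes use the same $C$.

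**Definition 2.** The distribution is *regular* if:

i) Both classes have positive probability and bounded densities with bounded support. Let $|Z|\le R$.

ii) The hinge risk $L(\theta)=E(1-\theta\cdot Z)_+$ has a minimizer $\theta^*$ with $w^*\ne0$.

iii) For $y=\pm1$ there is a convex body $\Gamma_y$ whose interior meets the hyperplane $\Pi_y=\{w^*\cdot x+b^*=y\}$. In some slab around $\Pi_y$, the density of class $y$ is bounded away from zero on $\Gamma_y$ and vanishes off $\Gamma_y$.

The sets $\Gamma_y\cap\Pi_y$ are the *margin faces*. They are *opposite* if some line parallel to $w^*$ meets the relative interiors of both. They are *displaced* if no such line meets both faces.

For example, let $Y$ be uniform and let $(Ys,Yt)$ be independent of $Y$ and uniform on $[-1,2]\times[-1,1]$. Put $X=(s,t+\beta s)$. The classes are two overlapping parallelograms, and $\theta^*=(1,0,0)$. The faces are opposite for $|\beta|<1$ and displaced for $|\beta|>1$.

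The results have three limits. They concern the linear kernel in fixed dimension, with constants that we do not compute. They count passes and not time, and each second-pass leaf handles order $n$ vectors. Finally, exactness is proved for a flat second pass; we have not determined what a binary second pass does.

The formal statements and proofs follow.

### Conventions and preliminary estimates

Fix a regular distribution, $C>0$, $A\ge1$ and $\nu>0$. Throughout, $m_0\le m\le k^A$, where $m_0$ is sufficiently large. The positive constants $c$, $K$ and $m_0$ depend only on the fixed quantities, and $c,K$ may change between occurrences. The notation $o(\cdot)$ refers to $m\to\infty$, uniformly in $k$. In particular, $\varepsilon=o(1)$ and $\log k=o(k\varepsilon)$. The first pass may be binary or flat unless stated otherwise.

Let $e(z)=\theta^*\cdot z-1$. Let $M_y=\{y(x,1):x\in\Gamma_y\cap\Pi_y\}$ and $M=M_+\cup M_-$. Regularity gives four facts.

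- **(F1)** $P(|e(Z)|\le t)\le Kt$. Hence $L$ is differentiable at $\theta^*$, and $E[Z;\,e(Z)<0]=0$.
- **(F2)** For small $t$, a point of the support with $|e(z)|\le t$ lies within $Kt$ of $M$. To see this, join it to a fixed point of $\Gamma_y$ on the other side of $\Pi_y$.
- **(F3)** For each $\rho>0$ there are $c_\rho,t_\rho>0$ such that
$$P(|Z-z_0|\le\rho,\ \theta\cdot Z-1\in I)\ge c_\rho|I|$$
for all $z_0\in M$, all $|\theta-\theta^*|\le t_\rho$ and all intervals $I\subset[-t_\rho,t_\rho]$. To see this, take a ball in $\Gamma_y$ centered on $\Pi_y$ and shrink it toward the given point of the face.
- **(F4)** $\max_{z\in M}|h\cdot z|\ge c|h|$ for all $h$. Indeed, a nonzero affine function cannot vanish on both faces.

Let $g_T(\theta)=\lambda J\theta-\sum_{z\in T,\ \theta\cdot z<1}z$, a subgradient of $F_T$. Write $F_j$ and $g_j$ when $T=D_j$. Outside an event of probability $m^{-\nu}/2$, the following hold.

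- **(E1)** For every $j$ and every intersection $G$ of at most three balls or halfspaces,
$$\tfrac12kP(G)-K\log k\le|D_j\cap G|\le2kP(G)+K\log k .$$
- **(E2)** $|g_j(\theta^*)|\le Kk\varepsilon$ for every $j$, and $|g_\Omega(\theta^*)|\le K\sqrt{n\log m}$.

Here (E2) is Hoeffding's inequality with a union bound. For (E1), use the Vapnik–Chervonenkis relative deviation bound: for a fixed VC class, with probability $1-\delta$, every empirical frequency is within $K(\sqrt{P(G)\ell}+\ell)$ of $P(G)$, where $\ell=\log(k/\delta)/k$. See S. Boucheron, O. Bousquet and G. Lugosi, ESAIM: Probability and Statistics 9, 2005, Theorem 5.1. We work on the event (E1)–(E2) from now on.

The first lemma uses the standard convexity argument of N. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes", 1993.

**Lemma 1:** There is $r_0>0$ with the following property. Let $|\theta-\theta^*|\le r_0$, and let $\Phi$ be convex with
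$$\Phi(\theta+h)-\Phi(\theta)\ge F_j(\theta+h)-F_j(\theta)-\eta|h|\quad\text{for all }h.$$
If $\eta\ge0$ and $|g_j(\theta)|+\eta=o(k)$, then every minimizer of $\Phi$ lies within $K_0(|g_j(\theta)|+\eta+\log k)/k$ of $\theta$.

*Proof:* Let
$$\Delta_z=(1-(\theta+h)\cdot z)_+-(1-\theta\cdot z)_++(h\cdot z)\mathbf 1\{\theta\cdot z<1\}\ge0 .$$
By (F4), choose $z_0\in M$ with $|h\cdot z_0|\ge2c_1|h|$. Let $G$ consist of the $z$ with $|z-z_0|\le c_1$ for which $1-\theta\cdot z$ has the sign of $h\cdot z_0$ and modulus in $(0,c_1|h|/2)$. On $G$ we have $\Delta_z\ge c_1|h|/2$. By (F3), $P(G)\ge c|h|$ for $|h|\le r_0$. Thus (E1) gives
$$\sum_{z\in D_j}\Delta_z\ge ck|h|^2\qquad\text{for }K(\log k)/k\le|h|\le r_0. \tag{2}$$
Therefore $\Phi(\theta+h)-\Phi(\theta)\ge ck|h|^2-(|g_j(\theta)|+\eta)|h|$. This is positive on the sphere of the stated radius, and convexity completes the proof. $\square$

Taking the expectation of $\Delta_Z$ at $\theta^*$, and using convexity and (F1), gives
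$$c\min(|h|^2,|h|)\le L(\theta^*+h)-L(\theta^*)\le K|h|^2. \tag{3}$$
Lemma 1 applied to a single sample, whose subgradient at $\theta^*$ has the order of the square root of its size, gives the first two rows of the table.

Lemma 1 and (E2) give $|\theta_j-\theta^*|\le K\varepsilon$ for all $j$. Summing (2) over the leaves shows that every solution $\theta_\Omega$ of the full problem satisfies
$$|\theta_\Omega-\theta^*|\le K\big(\varepsilon/\sqrt m+(\log k)/k\big)=o(\varepsilon). \tag{4}$$

Let $U=\bigcup_jSv(D_j)$. Fix $\tau=K\varepsilon$ so that $R|\theta_j-\theta^*|<\tau$ for all $j$. Then
$$\{z\in\Omega:e(z)\le-\tau\}\subset U\subset\{z:e(z)\le\tau\}. \tag{5}$$
The point $\theta^\circ=\theta^*/(1+\tau)$ therefore satisfies $\theta^\circ\cdot z\le1$ on $U$, and $|\theta^\circ-\theta^*|\le K\varepsilon$.

**Lemma 2:** Let $\gamma=1/(4A)$. There is $\kappa>0$ such that, outside a further event of probability $m^{-\nu}/2$, at least $m^{1-\gamma}$ leaves are *wide*. This means that each of their vectors with $e(z)\le\kappa\varepsilon$ is a support vector of the leaf.

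*Proof:* Put $\theta^\dagger=(1-2\kappa\varepsilon)\theta^*$, and consider the independent events
$$|g_j(\theta^\dagger)|\le\kappa k\varepsilon/(4RK_0).$$
When such an event occurs, Lemma 1 gives $|\theta_j-\theta^\dagger|\le\kappa\varepsilon/(2R)$. Then $e(z)\le\kappa\varepsilon$ implies $\theta_j\cdot z\le1-\kappa\varepsilon/2$, so the leaf is wide.

The vector $g_j(\theta^\dagger)/\sqrt k$ is a shifted, normalized sum of bounded independent vectors. By (F1), its mean has norm at most $K\kappa\sqrt{\log m}+o(1)$. Its covariance tends to
$$V=E[ZZ^T;\,e(Z)<0],$$
which is positive definite by (F3) and (F4). For large $m$, the event contains the event that this vector lies in the unit ball. The Gaussian law with the same mean and covariance gives that ball probability at least $cm^{-K\kappa^2}$.

The Berry–Esseen theorem for convex sets bounds the error of this approximation by $K/\sqrt k$ (V. Bentkus, J. Statist. Plann. Inference 113, 2003). Choose $\kappa$ so that the exponent $K\kappa^2$ is at most $\gamma/2$. Since $k^{-1/2}\le m^{-2\gamma}$, each event has probability at least $2m^{-\gamma}$. By Chernoff's bound, fewer than $m^{1-\gamma}$ of them occur with probability at most $\exp(-m^{1-\gamma}/4)$. $\square$

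Let $\mathcal E$ be the event that (E1), (E2) and the conclusion of Lemma 2 hold. Then $P(\mathcal E)\ge1-m^{-\nu}$. We will use repeatedly that
$$m=o(m^{1-\gamma}k\varepsilon)\qquad\text{and}\qquad k\varepsilon=o(m^{1-\gamma}k\varepsilon). \tag{6}$$

### The first pass

Let $(\theta,a)$ solve $T$, and let $\bar a\in[0,1]^T$ satisfy $\sum\bar a_zz=\lambda J\bar\theta$. By (1), $(\bar a_z-a_z)(\theta\cdot z-1)\ge0$ for every $z$. Summing gives
$$\sum_{z\in T}(\bar a_z-a_z)\le\lambda(\bar w-w)\cdot w. \tag{7}$$

At a merge with $r$ children $i$, take $\bar a$ to be the concatenated multipliers of the children. Then $\bar\theta=\sum_i\theta_i$, and
$$q:=\sum_{z\in T}(1-a_z)z=\lambda J\Big(\sum_i\theta_i-\theta\Big)+\sum_{z\in T}(1-\bar a_z)z. \tag{8}$$
The last sum has at most $pr$ nonzero terms, each on the margin of a child.

**Theorem 1:** On $\mathcal E$, every node of the first pass has $|\theta|\le K$, and a merge with $r$ children discards at most $Kr$ vectors. Hence $|U\setminus S|\le Km$, while $|U|\ge cn$.

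At a binary merge above $m'$ leaves, Case 2 starts within $K$ of the optimal dual value. Case 1 starts at least $ckm'$ below it.

*Proof:* For a unit vector $u$, (F1), (F3) and (F4) give
$$E[(u\cdot Z)_-;\,e<0]=\tfrac12E[|u\cdot Z|;\,e<0]\ge c.$$
Thus $P(u\cdot Z\le-c,\ e(Z)\le-\tau)\ge c$, uniformly in $u$. By (E1) and (5), there is $c_2>0$ such that, for every $u$, every leaf has at least $c_2k$ support vectors with $u\cdot z\le-c_2$.

Choose $B\ge2/c_2^2$ that also bounds all $|\theta_j|$. We show by induction up the tree that $|\theta|\le B$ and that each merge discards at most $(p+\lambda B^2)r$ vectors.

Consider a merge above $m'$ leaves, with input $T$. The merges below it have at most $2m'$ children in total, so they have discarded at most $2(p+\lambda B^2)m'$ vectors. For large $k$, this leaves at least $c_2km'/2$ vectors with $u\cdot z\le-c_2$, for every $u$. Hence $F_T(\theta)\ge c_2^2km'|\theta|/2$ for all $\theta$. Since $F_T(0)\le km'$, the solution has $|\theta|\le B$. By (7),
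$$|T|-|Sv(T)|\le pr+\sum\bar a_z-\sum a_z\le pr+\lambda B^2r .$$
This completes the induction.

The dual value of feasible multipliers $a$ is $C\sum a_z-|w|^2/2$. At a binary merge, the optimum is at most $C|T|\le C\sum\bar a_z+2Cp$. The Case 2 value is at least $C\sum\bar a_z-2B^2$. Case 1 omits the multipliers of the other child, whose sum is at least $ckm'$. $\square$

**Theorem 2:** On $\mathcal E$, we have $|\hat\theta-\theta^*|\ge c\varepsilon$ and
$$L(\hat\theta)-L(\theta^*)\ge c\,(\log m)/k .$$
Neither $\hat\theta$ nor the multipliers of the root are optimal for $\Omega$.

*Proof:* By (F3) and (E1), each wide leaf has at least $ck\varepsilon$ support vectors with $\kappa\varepsilon/2<e(z)\le\kappa\varepsilon$. By (6), these number more than $|U\setminus S|$ in total. So one of them belongs to $S$.

That vector satisfies $\hat\theta\cdot z\le1$, which forces $|\hat\theta-\theta^*|>\kappa\varepsilon/(2R)$. The risk bound follows from (3). By (4), $\hat\theta$ does not solve the full problem. Also by (4), the same vector has multiplier zero in every dual solution of the full problem. $\square$

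**Theorem 3:** On $\mathcal E$, the following hold.

(a) If the faces are opposite, every node of the first pass has $|\theta-\theta^*|\le K\varepsilon$. In particular, $L(\hat\theta)-L(\theta^*)\le K(\log m)/k$.

(b) If the faces are displaced, there is $C_0>0$, depending only on the distribution, with the following property. For $C<C_0$, the result of a flat first pass is at distance at least $c$ from the ray $\{t\theta^*:t\ge0\}$. Thus the hypothesis in (a) cannot be dropped.

*Proof of (a):* Let $z_\pm\in M_\pm$ correspond to the points where the line meets the faces. Then $z_++z_-=2J\theta^*/|w^*|^2$. The cones generated by $M_+$ and $M_-$ span two different hyperplanes, and $z_\pm$ are relatively interior to these cones. Hence $J\theta^*$ is interior to the cone generated by $M$.

For $h\ne0$, the vector $J\theta^*+ch/|h|$ is therefore a nonnegative combination of points of $M$. Its total weight is bounded, since $\theta^*\cdot z=1$ on $M$. With $s(h)=\max_{z\in M}(h\cdot z)_+$, we get
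$$J\theta^*\cdot h\le Ks(h)-c|h|. \tag{9}$$

Consider a merge whose children are within $K_2\varepsilon$ of $\theta^*$, and put $h=\theta-\theta^\circ$. Every input with $a_z<1$ has $\theta\cdot z\ge1\ge\theta^\circ\cdot z$. Hence $q\cdot h\ge0$. By (F2), the fractional vectors of the children are within $o(1)$ of $M$. Using (8) and dropping the term $-\lambda Jh\cdot h\le0$, we obtain
$$0\le\lambda(r-1)J\theta^*\cdot h+pr\,s(h)+o(1)\,r|h| .$$
By (9), $s(h)\ge c_3|h|$. The constant $c_3$ does not depend on $K_2$, which enters only the $o(1)$ term.

Suppose that $|h|>6\tau/c_3$, and choose $z_0\in M$ with $h\cdot z_0\ge c_3|h|$. Each leaf has at least $ck\tau$ vectors with $|z-z_0|\le c_3/2$ and $-2\tau\le e(z)\le-\tau$. They belong to $U$, and they satisfy
$$\theta\cdot z\ge1-3\tau+c_3|h|/2>1 .$$
So a subtree with $m'$ leaves has discarded $ck\tau m'$ vectors. This contradicts Theorem 1, since $k\tau\to\infty$.

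Thus $|h|\le6\tau/c_3$, a bound independent of $K_2$. Choosing $K_2$ large enough closes the induction, and (3) gives the risk bound.

*Proof of (b):* The projections of the faces along $w^*$ are disjoint compact convex sets. So there are $\zeta\perp w^*$ and a scalar $\beta$ with $(\zeta,\beta)\cdot z\le-1$ on $M$. Put $\xi=(\zeta,\beta)+\theta^*/2$. Then $\xi\cdot z\le-1/2$ on $M$, and $\xi\cdot J\theta^*=|w^*|^2/2$. By (8),
$$\xi\cdot q\ge m\big(\lambda|w^*|^2/2-pR|\xi|-o(1)\big).$$
This is positive if $C<C_0:=|w^*|^2/(2pR|\xi|)$.

Some $z\in U$ then has $\hat\theta\cdot z\ge1$ and $\xi\cdot z>0$. By (F2) and (5), it has $e(z)\le-c_4$ for a constant $c_4\in(0,1)$.

If $|\hat\theta-t\theta^*|\le\delta$ with $t\ge0$, it follows that $t\ge(1-R\delta)/(1-c_4)$. For a small constant $\delta$, all vectors with $-c_4/2\le e\le-\tau$ then lie strictly outside the margin of $\hat\theta$. There are at least $cn$ of them in $U$, contradicting Theorem 1. $\square$

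A mere rescaling of $\theta^*$ would raise the hinge risk without changing the classifier. The next theorem locates the margins of the root and shows when the separating hyperplane itself moves.

Suppose that the class densities are continuous on $\Gamma_y$ near $\Pi_y$. Integrating along lines parallel to $w^*$ and using dominated convergence gives
$$\nabla L(\theta^*+h)=Hh+o(|h|),\qquad H=\int_Mzz^T\,d\mu .$$
Here $\mu$ is surface measure on the faces, weighted by the joint density of $(X,Y)$ and divided by $|w^*|$. The matrix $H$ is positive definite. Put
$$\sigma(z)^2=z^TH^{-1}VH^{-1}z,\qquad\sigma_y=\max_{M_y}\sigma .$$

**Theorem 4:** Assume this continuity and opposite faces, and let $m\to\infty$ with $m\le k^{1/3}$. Put $\hat u=(\hat\theta-\theta^*)/\varepsilon$. For $y=\pm1$,
$$\max_{z\in M_y}\big(\hat u\cdot z+\sqrt2\,\sigma(z)\big)\longrightarrow0\quad\text{in probability}.$$
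If $\sigma_+\ne\sigma_-$, then with probability tending to one, $\hat\theta$ is at distance at least $c\varepsilon$ from every multiple of $\theta^*$.

*Proof:* All statements in this proof hold with probability tending to one. Let $u_j=(\theta_j-\theta^*)/\varepsilon$ and $v_j=-H^{-1}g_j(\theta^*)/(k\varepsilon)$. These vectors, and $\hat u$, lie in a fixed ball.

We first show that $\max_j|u_j-v_j|\to0$, a uniform version of the representation of Koo et al. Fix a finite $\delta$-net of the ball. For $u$ in the net, $g_j(\theta^*+\varepsilon u)-g_j(\theta^*)$ is, up to $O(\varepsilon)$, a sum of $k$ bounded independent vectors. Each is nonzero with probability $O(\varepsilon)$ and has mean $\varepsilon Hu+o(\varepsilon)$.

By Bernstein's inequality, all these sums are within $\delta k\varepsilon$ of $k\varepsilon Hu$. For the net point $u$ nearest to $v_j$, this gives $|g_j(\theta^*+\varepsilon u)|\le K\delta k\varepsilon$. Lemma 1 then gives $|u_j-v_j|\le K\delta$.

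For fixed $z\in M$, the variables $\sqrt{\log m}\;v_j\cdot z$ are independent. Their distribution functions are within $K/\sqrt k=o(1/m)$ of that of $N(0,\sigma(z)^2)$. The law of the Gaussian maximum, applied on finite nets of $M$, gives
$$\max_j(-u_j\cdot z)=\sqrt2\,\sigma(z)+o(1)\quad\text{uniformly on }M. \tag{10}$$

For the upper bound, fix $\delta>0$ and suppose that $\hat u\cdot z_0+\sqrt2\sigma(z_0)\ge\delta$ for some $z_0\in M$. Choose $j$ with $-u_j\cdot z_0\ge\sqrt2\sigma(z_0)-\delta/4$. Consider the vectors of $D_j$ in a small fixed ball about $z_0$ for which
$$e(z)/\varepsilon-\sqrt2\sigma(z_0)\in[-5\delta/8,\,-3\delta/8].$$
They satisfy $\theta_j\cdot z<1<\hat\theta\cdot z$, and there are at least $ck\varepsilon$ of them. Since $m=o(k\varepsilon)$, this contradicts Theorem 1.

For the lower bound, put $\xi=\theta^*+y(0,1)$. Then $\xi\cdot z=e(z)+2$ on class $y$, and $\xi\cdot z=e(z)$ on the other class. At the root, (8) gives $\xi\cdot q\ge\lambda(r-1)|w^*|^2-o(r)$.

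The vectors with $a_z<1$ number at most $Kr$, and each has $|e(z)|\le K\varepsilon$. So one of them belongs to class $y$. It is a support vector of some leaf $j$, and hence
$$-\hat u\cdot z\le e(z)/\varepsilon\le-u_j\cdot z .$$
By (F2), it is within $o(1)$ of $M_y$. Now (10) gives the lower bound.

Finally, if $|\hat u+t\theta^*|\le\delta$ for some real $t$, then $|t-\sqrt2\sigma_y|\le R\delta+o(1)$ for both values of $y$. This forces $\delta\ge|\sigma_+-\sigma_-|/(\sqrt2R)-o(1)$. $\square$

### The second pass

The final theorem needs no assumption on the relative position of the faces. It applies even when the first pass has a constant error, as in Theorem 3(b).

**Theorem 5:** On $\mathcal E$, a flat second pass returns a primal and dual solution of the SVM on all of $\Omega$. The input of its root has at most $(1+K\varepsilon)|Sv(\Omega)|$ vectors.

*Proof:* Let $\hat a$ be the multipliers of the first-pass root. Fix $j$, and let $(\theta',a')$ solve $S\cup D_j$.

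*Step 1. The number $N_j=|Sv(D_j)\setminus S|$ is at most $Kk\varepsilon$.*

In a binary first pass, the leaf has $\log_2m$ ancestors, and each discards at most $K$ vectors. This proves the claim in that case.

In a flat first pass, we first show that $\hat w\ne0$. Otherwise (7) gives $\sum(\bar a_z-\hat a_z)\le0$. The negative terms of this sum occur only at fractional vectors of the leaves, where $|e|\le\tau$, and they have total size at most $pm$. The positive terms therefore also total at most $pm$, and they occur where $e\le\tau$. Hence
$$\lambda\sum_iw_i\cdot w^*=\sum_z(\bar a_z-\hat a_z)(1+e(z))\le2pm\tau .$$
This is impossible, because the left side is $\lambda m(|w^*|^2+o(1))$. So $\hat w\ne0$, and at most $p$ vectors lie on the margin of $\hat\theta$.

Let $G=\{\hat\theta\cdot z>1,\ e(z)\le-\tau\}$. All training vectors in $G$ belong to $U\setminus S$, so there are at most $Km$ of them. Summing the lower bound in (E1) over the leaves gives $P(G)\le K(\log k)/k$. The upper bound in (E1) then gives $|D_j\cap G|\le K\log k$. Apart from the $p$ vectors on the margin, all other discarded vectors have $|e|\le\tau$. The leaf has at most $Kk\varepsilon$ of these.

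*Step 2. We have $|\theta'-\theta^*|\le K_3\varepsilon$.*

By (1), Theorem 1 and the bound on fractional multipliers, both $\sum_Sz$ and $\sum_{Sv(D_j)}z$ have norm at most $K$. Hence
$$\eta:=\Big|\sum_{z\in S\setminus D_j}z\Big|\le K+RN_j\le Kk\varepsilon .$$
Since $\theta^\circ\cdot z\le1$ on $S$,
$$\sum_{S\setminus D_j}(1-(\theta^\circ+h)\cdot z)_+\ge\sum_{S\setminus D_j}(1-\theta^\circ\cdot z)_+-\eta|h| .$$
Moreover, $|g_j(\theta^\circ)|\le Kk\varepsilon$ by (E1), (E2) and (F1). Apply Lemma 1 at $\theta^\circ$ with $\Phi=F_{S\cup D_j}$.

*Step 3. The leaf discards at most $Kk\varepsilon$ vectors of $S$.*

Apply (7) on $S\cup D_j$, taking $\bar a$ to be $\hat a$ extended by zero. This gives
$$|S\setminus Sv(S\cup D_j)|-p\ \le\ \sum_S(\hat a_z-a'_z)\ \le\ K+\sum_{D_j\setminus S}a'_z .$$
By Step 2, a vector that contributes to the last sum has $e(z)\le K\varepsilon$. It either lies in the slab $-\tau<e\le K\varepsilon$ or is counted by $N_j$. Both groups have size at most $Kk\varepsilon$.

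*Step 4. Every $z_1\in\Omega$ with $e(z_1)\le\kappa\varepsilon/4$ satisfies $\theta'\cdot z_1<1$.*

Suppose not, and put $h=\theta'-\theta^*$. Then $h\cdot z_1\ge-\kappa\varepsilon/4$ and $|e(z_1)|\le K\varepsilon$. By (F2), $z_1$ lies within $o(1)$ of some $z_0\in M$.

Let $\rho=\kappa/(8K_3)$. If $|z-z_0|\le\rho$, then $|z-z_1|\le2\rho$, and so $h\cdot z\ge-\kappa\varepsilon/2$. Therefore $\theta'\cdot z>1$ throughout the set
$$\{|z-z_0|\le\rho,\ \ \kappa\varepsilon/2<e(z)\le\kappa\varepsilon\}.$$
By (F3) and (E1), each wide leaf has at least $ck\varepsilon$ support vectors in this set. By Theorem 1, the set contains at least $cm^{1-\gamma}k\varepsilon-Km$ vectors of $S$. Leaf $j$ discards all of them. In view of (6), this contradicts Step 3.

*Step 5. Conclusion.*

Step 4 holds for every $j$. So the input $T$ of the second-pass root contains every training vector with $e(z)\le\kappa\varepsilon/4$. Thus $F_T=F_\Omega$ on the ball of radius $\kappa\varepsilon/(4R)$ about $\theta^*$.

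By (4), all minimizers of $F_\Omega$ lie in the concentric ball of half that radius. By convexity, $F_T$ has exactly the same minimizers. The omitted vectors lie strictly outside their margins. Hence the multipliers of the root, extended by zero, satisfy (1) on $\Omega$.

Finally, $T\subset\{e\le K\varepsilon\}$ by Step 2, while $Sv(\Omega)$ contains all training vectors with $e\le-\varepsilon$. By (E1), the slab between these levels holds at most $Kn\varepsilon$ vectors, and $|Sv(\Omega)|\ge cn$. $\square$

## CLAIMS

For the linear SVM with fixed $C$, a regular distribution and $m_0\le m\le k^A$, the following hold with probability at least $1-m^{-\nu}$.

1. One pass, binary or flat, is not exact. Its excess hinge risk is at least $c(\log m)/k$.
2. If the margin faces are opposite, the order in claim 1 is attained.
3. Each binary merge of the first pass discards a bounded number of vectors, and its Case 2 start is within a constant of the optimal dual value.
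4. A flat second pass is exact. With such feedback, the number of passes needed to reach the global optimum is exactly two.
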